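# History-Dependent Gradual Contributions to the Common Good under Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Kwon (2019), in which two players add to a diffusing stock of common good at a linear cost and each player's stand-alone problem is of threshold type. Kwon found an equilibrium with gradual (regular control) contributions when the two thresholds coincide, and showed that smooth Markov equilibria of this kind disappear when they differ. We prove that gradualism survives every degree of asymmetry once strategies may depend on the history of the stock and the contributions. There is always a subgame perfect equilibrium in regular controls that gives each player exactly her stand-alone value. If the planner's problem is also of threshold type, the payoffs of regular equilibria form an explicit triangle, and Kwon's equilibrium corresponds to its lowest vertex. History dependence is necessary: among locally bounded rates of at most linear growth at infinity, a regular Markov equilibrium exists if and only if the thresholds coincide, and it is then unique. Existence extends to any number of heterogeneous players. For two players, an explicit bound on the asymmetry ensures that contributions need not be observed.

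Keywords: free rider problem, gradualism, stochastic control game, asymmetry, subgame perfect equilibrium

## 1 Introduction

Firms that share a supplier, or that benefit from the same stock of goodwill (Nerlove and Arrow 1962), each prefer that someone else pay for its upkeep. Kwon (2019) models this conflict as a game in which either player can raise a diffusing stock by any amount at a linear cost. A player acting alone would use singular control to hold the stock above a threshold. Kwon's main result, his Theorem 2, is that identical players have a Markov perfect equilibrium (MPE) in which both contribute at a finite rate, provided that this rate is Lipschitz and grows at most linearly. The delay is so costly that each player earns only what she would earn alone.

That equilibrium is fragile. By Kwon's Theorem 3, no regular control MPE with Lipschitz rates and $C^2$ payoffs exists if the stand-alone thresholds differ, however slightly. He concludes that asymmetry alleviates the inefficiency. Since real contributors are never identical, we ask whether gradualism is confined to a knife-edge case.

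We obtain three results, assuming throughout that each player's stand-alone problem has the threshold structure derived by Kwon.

First, we remove symmetry from the existence theorem by allowing strategies to depend on past stocks and contributions. For any two players there is a subgame perfect equilibrium that prescribes regular control after every history and gives each player exactly her stand-alone value. If the planner's problem has the same threshold structure, we also determine the entire set of regular equilibrium payoffs (Theorem 2). The result holds at the given discount rate and uses neither public randomization nor lump-sum punishments.

Second, we show that some memory is unavoidable. Among locally bounded Borel rates of at most linear growth at $+\infty$, a regular MPE exists if and only if the thresholds coincide, and it is then unique (Theorem 3). This removes the Lipschitz and growth hypotheses from Kwon's Theorem 2 and the smoothness hypotheses from his Theorem 3.

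Third, we relax the information structure and the number of players. Under an explicit bound on the asymmetry, two players need to observe only the stock (Proposition 1). With observed contributions, a regular equilibrium exists for any number of heterogeneous players (Proposition 2).

The construction rests on deferred compensation. In Kwon's equilibrium, a player's loss from delay is offset at each instant by her opponent's contribution. Between two unequal thresholds the opponent is unwilling to provide it. We record the loss as an interest-bearing credit, and the players work off each other's credits in turns.

The closest literature concerns asymmetry in concession games. Georgiadis et al. (2022) show that asymmetry destroys mixed equilibria with absolutely continuous exit intensities in a stochastic war of attrition. Décamps et al. (2022) restore attrition using singular intensities. Kim and Kwon (2024) add a fixed cost to the contribution game and find mixed equilibria in impulse controls under moderate asymmetry. Chlebicki and Lindensjö (2025) construct symmetric Markov equilibria with rates and skew points in an extraction game, and Ferrari et al. (2017) study open-loop contributions to a public good. To our knowledge, no regular equilibrium was previously known for Kwon's game with unequal thresholds.

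Our method also draws on the theory of dynamic games. The use of promised payoffs as state variables comes from Abreu et al. (1990) and, in continuous time, Sannikov (2007). Turn-taking appears in Keller et al. (2005), and accounts of favors in Möbius (2001). History dependence is known to mitigate free riding in discrete-time contribution games (Marx and Matthews 2000, Lockwood and Thomas 2002, Matthews 2013) and in bandit games (Hörner et al. 2022).

Section 2 sets up the game and states the main theorem. Section 3 examines what the players must remember and observe. Section 4 discusses more players and efficiency, and Section 5 concludes. The proofs are in the Appendix.

## 2 Variable Contribution Game

We describe the model in Section 2.1 and the single decision maker benchmarks in Section 2.2. Section 2.3 gives a verification theorem, which we apply in Section 2.4.

### 2.1 The Model

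Let $W$ be a Wiener process on a filtered probability space satisfying the usual conditions. A *control* is an adapted, non-decreasing, càdlàg process $\xi$ with $\xi_{0-}=0$. We write $\xi^c$ for its continuous part and $\Delta\xi$ for its jumps. The stock takes values in $I=(a,\infty)$, where $a\ge-\infty$. We take the upper endpoint to be infinite so that contributions of every size are feasible.

Given controls $\xi_1,\xi_2$, the stock follows
$$dZ_t=\mu(Z_t)dt+\sigma(Z_t)dW_t+d\xi_{1t}+d\xi_{2t},\qquad Z_{0-}=x,\tag{1}$$
and player $i$ receives
$$\mathbb E^x\Big[\int_0^\infty e^{-rt}\pi_i(Z_t)dt-\int_{[0,\infty)}e^{-rt}d\xi_{it}\Big],\qquad r>0.$$
Kwon allows a unit cost $k_i>0$. We have divided player $i$'s payoff by $k_i$, so all asymmetry is contained in $\pi_i$. We write $j$ for the opponent of $i$, and $X$ for the solution of (1) without contributions.

**Assumption 1.** The functions $\mu$ and $\sigma$ are Lipschitz, $\sigma>0$, and $X$ never leaves $I$.

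**Assumption 2.** Each $\pi_i$ is continuous and strictly increasing, $\bar\pi_i:=\sup\pi_i<\infty$, and $\mathbb E^x\int_0^\infty e^{-rt}|\pi_i(X_t)|dt<\infty$ for all $x$.

A *regular strategy* is a Borel rule that chooses a rate $u_{it}\ge0$, with $d\xi_{it}=u_{it}dt$, as a function of the history of $(Z,\xi_1,\xi_2)$ before $t$. A pair of regular strategies is a *regular equilibrium* if the following hold after every history.

1. The dynamics have a unique solution when both players conform, and also when one player replaces her strategy by an arbitrary control.
2. No such replacement raises that player's continuation payoff.

Thus deviations may be lump-sum or singular, whereas prescribed behavior is regular in every subgame.

A *rate function* is a locally bounded Borel function $u:I\to[0,\infty)$ with $u(x)=O(x)$ as $x\to\infty$. Its growth near $a$ is unrestricted. A *regular MPE* is a regular equilibrium with $d\xi_{it}=u_i(Z_t)dt$ for rate functions $u_1,u_2$.

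### 2.2 Benchmarks: Single Decision Maker and Planner

Let $\mathcal A=\frac12\sigma^2\partial_x^2+\mu\partial_x-r$ and $R\pi(x)=\mathbb E^x\int_0^\infty e^{-rt}\pi(X_t)dt$. We use the following standard facts (Borodin and Salminen 1996, Chapter II). For a flow $\pi$ as in Assumption 2, $R\pi$ is $C^2$ and $\mathcal AR\pi+\pi=0$. There is a positive solution $\phi$ of $\mathcal A\phi=0$ with $\phi'<0$ such that $\mathbb E^xe^{-r\tau_\ell}=\phi(x)/\phi(\ell)$ for $x\ge\ell$, where $\tau_\ell$ is the time at which $X$ hits $\ell$.

For such a flow, define
$$q(x)=\pi(x)+\mu(x)-rx,\qquad B=-\frac{(R\pi)'}{\phi'},\qquad C=-\frac1{\phi'}>0,\qquad F=B-C.$$
For any constant $A$,
$$(R\pi+A\phi)'=\frac{B-A}{C}=1+\frac{F-A}{C}.\tag{2}$$
We say that $\pi$ is of *threshold type* if there are $\theta<x^*$ in $I$ with three properties.

- The function $q$ strictly increases on $(a,x^*]$ and strictly decreases on $[x^*,\infty)$.
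- The function $F$ strictly increases on $(a,\theta]$ and strictly decreases on $[\theta,\infty)$.
- A single decision maker with flow $\pi$ optimally reflects the stock at $\theta$, and with $A=F(\theta)$ her value is
$$V(x)=\begin{cases}V(\theta)+x-\theta,&x<\theta,\\ R\pi(x)+A\phi(x),&x\ge\theta.\end{cases}$$

**Assumption 3.** Each player's flow $\pi_i$ is of threshold type.

Kwon (2019, Lemma 1 and its proof) obtains these properties under his Assumptions 1–3. We assume them directly.

Since $F'(\theta)=0$, equation (2) shows that $V\in C^2(I)$, that $V'=1$ on $(a,\theta]$, and that $V'<1$ on $(\theta,\infty)$. Consequently,
$$g(x):=-[\mathcal AV(x)+\pi(x)]=\begin{cases}q(\theta)-q(x)>0,&x<\theta,\\0,&x\ge\theta.\end{cases}\tag{3}$$
The function $g$ is the flow loss from delaying a contribution. Clearly $R\pi\le V\le(\sup\pi)/r$.

We attach the subscript $i$ to these objects and label the players so that $\theta_1\ge\theta_2$. The subscript $0$ refers to a planner with flow $\pi_0=\pi_1+\pi_2$, who maximizes the sum of the normalized payoffs. We assume that $\pi_0$ is of threshold type only where we say so.

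**Lemma 1.** *Under Assumptions 1–3, the following hold for each player $i$.*

*(i) $r[R\pi_i(\ell)+B_i(\ell)\phi(\ell)]>\pi_i(\ell)$ for every $\ell\in I$.*

*(ii) $B_i'>0$ and $V_i'>0$ on $I$.*

*(iii) Player $i$ earns at least $V_i(x)$ in any regular equilibrium started at $x$.*

As the proof shows, $R\pi_i+B_i(\ell)\phi$ is player $i$'s payoff on $[\ell,\infty)$ when someone else pays to reflect the stock at $\ell$.

### 2.3 Verification Theorem for Turn-Taking Strategies

Let $\mathcal D$ be the set of functions on $I$ with a locally Lipschitz derivative. A *plan* is a pair $(U,T)$ in which $U$ is a rate function that vanishes for large $x$, the function $T\in\mathcal D$ is bounded above, and
$$\mathcal AT+\pi_0+U\,(T'-1)=0\quad\text{a.e.},\tag{4}$$
$$G:=T-V_1-V_2\ \text{ is positive and non-increasing.}\tag{5}$$
Here $T$ is the joint payoff from contributing at the total rate $U(Z_t)$, and $G$ is its surplus over the stand-alone values.

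Given a plan, each player holds a *credit* $D_i\ge0$, which will be the excess of her continuation payoff over $V_i(Z_t)$. Choose initial credits $d_1,d_2\ge0$ with $d_1+d_2\le G(x)$. The *turn-taking strategies* begin with a waiting phase and then alternate between the players.

*Waiting phase.* Nobody contributes, and
$$dD_{it}=[rD_{it}+g_i(Z_t)]dt,\qquad i=1,2.\tag{6}$$
At the first time that $D_1+D_2\ge G(Z)$, player 1's turn begins, with her credit set to $\min\{D_1,G(Z)\}$.

*Turn of player $i$.* Player $i$ contributes at the rate $U(Z_t)$ and player $j$ contributes nothing. The credits follow
$$dD_{it}=[rD_{it}+g_i(Z_t)]dt+[1-V_i'(Z_t)]\mathbf 1_{\{U(Z_t)>0\}}d\xi^c_{it},\qquad D_{jt}=G(Z_t)-D_{it}.\tag{7}$$
At the first time that $D_i\ge G(Z)$, player $j$'s turn begins with $D_j=0$.

Equation (7) uses actual contributions, so these rules also apply after deviations. The strategies are Markov in the stock, the credits and the phase.

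**Theorem 1.** *Suppose Assumptions 1–3 hold and $(U,T)$ is a plan. For any $d_1,d_2\ge0$ with $d_1+d_2\le G(x)$, the turn-taking strategies form a regular equilibrium with payoffs $(V_1(x)+d_1,\;V_2(x)+d_2)$.*

The active player is credited both for her loss $g_i$ from delay and for the net cost $1-V_i'$ of each unit she contributes. She is therefore indifferent about her rate wherever $U>0$. The passive player holds the remaining surplus. Because $G$ is non-increasing, she gains nothing by contributing out of turn.

### 2.4 Regular Control Equilibria

We can now state the main result.

**Theorem 2.** *Suppose Assumptions 1–3 hold, with no restriction on the asymmetry between the players.*

*(i) There is a regular equilibrium whose payoffs are $(V_1(x),V_2(x))$ from every initial stock $x$.*

*(ii) Suppose also that $\pi_1+\pi_2$ is of threshold type. Then $V_0>V_1+V_2$, and the set of regular equilibrium payoffs from $x$ is exactly*
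$$\{(y_1,y_2):\ y_1\ge V_1(x),\ \ y_2\ge V_2(x),\ \ y_1+y_2<V_0(x)\}.\tag{8}$$

*Each of these payoffs is attained by turn-taking strategies. In particular, after every history the prescribed rates are at most $U(Z_t)$, for a locally bounded function $U$ that depends on the equilibrium.*

Part (i) gives unequal players the two features of Kwon's symmetric equilibrium: all contributions are gradual, and the benefit of having a partner is entirely dissipated. Part (ii) says that regular equilibria attain every individually rational payoff strictly below the planner's frontier, and no other.

The plans used in part (ii) are explicit. For $0<\varepsilon<1$, they are
$$T=(1-\varepsilon)V_0+\varepsilon(V_1+V_2),\qquad U=\frac{(1-\varepsilon)g_0+\varepsilon(g_1+g_2)}{\varepsilon\,(V_1'+V_2'-1)}\ \text{ on }(a,\theta_0),\tag{9}$$
with $U=0$ elsewhere. As $\varepsilon\downarrow0$, the joint payoff $T$ approaches the first best. For identical players, $U$ tends to the total rate in Kwon's equilibrium as $\varepsilon\uparrow1$.

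*Example 1.* Take $I=\mathbb R$ and constants $\mu<0$ and $\sigma>0$, so that $\phi(x)=e^{\gamma x}$ with $\gamma=(-\mu-\sqrt{\mu^2+2r\sigma^2})/\sigma^2$. Let $\pi_i(x)=(1-e^{\nu x})/k_i$, where $\gamma<\nu<0$ and $k_1\le k_2$. This is Kwon's Example 1 with unequal costs.

The planner's flow has the same form, with $1/k_0=1/k_1+1/k_2$. All three flows are thus of threshold type, with
$$\theta_i=\frac1\nu\ln\frac{k_i\beta\gamma}{\nu(\nu-\gamma)},\qquad\beta=r-\mu\nu-\tfrac12\sigma^2\nu^2.$$
Both parts of Theorem 2 apply for every cost ratio. Here $g_i$ grows exponentially as $x\to-\infty$, which led Kwon to modify the flow even for identical players. We need no modification.

## 3 Impact of Memory and Monitoring

The turn-taking strategies use the past of the stock and of the contributions. We now ask how much of this information is needed.

### 3.1 Markov Strategies

**Theorem 3.** *Suppose Assumptions 1–3 hold. A pair of rate functions $(u_1,u_2)$ is a regular MPE if and only if*
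$$\theta_1=\theta_2,\qquad u_1=g_2\ \text{ a.e.},\qquad u_2=g_1\ \text{ a.e.}$$
*In that case the payoffs are $(V_1,V_2)$.*

Kwon observes that his construction applies whenever the thresholds coincide, subject to his Lipschitz and growth conditions. He leaves open the possibility of equilibria with non-$C^2$ payoffs or non-Lipschitz rates (Remarks 1 and 2 after his Theorem 3). Theorem 3 settles both questions within the class of rate functions.

The proof follows his outline of comparing the players' control regions, but it assumes nothing about the smoothness of the payoffs. It follows that, for unequal thresholds, Theorem 2 cannot be strengthened to give a regular MPE.

### 3.2 Unobserved Contributions

If $U$ vanishes on $[\theta_2,\infty)$, then $V_1'=V_2'=1$ wherever $U>0$, and the contribution term in (7) disappears. The credits can then be computed from the path of the stock. Such a plan exists when
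$$B_1(\theta_2)>A_1.\tag{10}$$
This condition says that, at a high stock, player 1 would rather let player 2 maintain the lower threshold than maintain the higher one herself. It holds when $\theta_1=\theta_2$, because $B_1(\theta_1)=A_1+C(\theta_1)$. By continuity, it also holds when $\theta_2$ is close to $\theta_1$.

Let $H_0$ be player 1's payoff when player 2 acts alone. Thus $H_0=R\pi_1+B_1(\theta_2)\phi$ on $[\theta_2,\infty)$, and $H_0=H_0(\theta_2)$ below $\theta_2$.

**Proposition 1.** *Suppose Assumptions 1–3 and (10) hold. Then $H_0>V_1$. Every pair with*
$$y_1\ge V_1(x),\qquad y_2\ge V_2(x),\qquad y_1+y_2<H_0(x)+V_2(x)$$
*is the payoff of a regular equilibrium whose strategies depend only on the history of $Z$. This includes the pair $(V_1(x),V_2(x))$.*

*Example 2.* In Example 1, put $\rho=\nu/\gamma\in(0,1)$. Then $B_1(x)=\rho e^{(\nu-\gamma)x}/(k_1\beta)$ and $A_1=\rho B_1(\theta_1)$. Since $e^{\nu(\theta_2-\theta_1)}=k_2/k_1$, condition (10) becomes
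$$k_1/k_2>\rho^{\rho/(1-\rho)}.$$
For $\mu=-1$, $\sigma=r=1$ and $\nu=-0.3$, the right side is approximately $0.5383$. One player's cost can therefore exceed the other's by 85 percent. Kwon (2019, Example 4) finds the same number numerically, as the limit beyond which the less efficient player cannot be the sole contributor in his singular MPE.

## 4 Discussions

### 4.1 N-Player Game

The model and the definition of equilibrium extend directly to $N$ players. Kwon (2019, Section 4.2) treats the case in which all of them are identical.

**Proposition 2.** *For any $N\ge2$ players satisfying Assumptions 1–3, a regular equilibrium exists.*

In this equilibrium, the two players with the highest thresholds take turns. Their rate is high enough that nobody else wishes to contribute.

### 4.2 Asymmetry and Efficiency

In Kwon's singular MPE, player 1 reflects the stock at $\theta_1$. From $x\ge\theta_1$ she earns $V_1$, while player 2 earns $R\pi_2+B_2(\theta_1)\phi>V_2$. This improvement underlies the conclusion that asymmetry promotes efficiency. By Theorem 2(i), it is not guaranteed without the Markov restriction.

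Gradualism need not be very costly, either. Under the hypothesis of Theorem 2(ii), we have $F_0'(\theta_1)=B_2'(\theta_1)>0$, so $A_0>F_0(\theta_1)=A_1+B_2(\theta_1)$. From any $x\ge\theta_0$, the joint payoff of the singular MPE is therefore below $V_0(x)$. By (8), some regular equilibrium makes both players strictly better off.

## 5 Conclusions

In the threshold setting studied here, asymmetry rules out gradualism only when the players condition on the current stock alone. With a record of credits, any two players can sustain gradual contributions and dissipate all gains from their interaction. When the planner's problem is of threshold type, they can also come arbitrarily close to the first best.

Two questions remain open. Condition (10) is sufficient when contributions are hidden, but we do not know the exact range of asymmetry in that case. For three or more players we have proved existence only, and the set of payoffs is unknown.

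## Appendix A: Mathematical Proofs

Itô's formula holds for a semimartingale and any function with an absolutely continuous derivative (Protter 2005, Theorem IV.71), and hence for functions in $\mathcal D$. Since $\sigma>0$, the occupation times formula shows that a controlled stock spends zero time in any Lebesgue null set. Identities that hold almost everywhere may therefore be used inside time integrals. We write $c$ for constants.

**Lemma A.1.** *Let $u$ be a rate function.*

*(a) Suppose $Z$ and $\tilde Z$ start from $x\ge\tilde x$ and are driven by total controls $\zeta$ and $\tilde\zeta$, with $\zeta-\tilde\zeta$ non-decreasing. Then $Z\ge\tilde Z$. Moreover, $R\pi_i$ is non-decreasing and tends to $\bar\pi_i/r$ as $x\to\infty$.*

*(b) For every control $\xi$, the equation $dZ=(\mu+u)(Z)dt+\sigma(Z)dW+d\xi$ has a unique solution in $I$ for all times.*

*(c) Take $\xi=0$ in (b). Let $f$ be Borel, locally bounded and bounded above, and suppose $J(x)=\mathbb E^x\int_0^\infty e^{-rt}f(Z_t)dt$ is finite on $I$. Then $J\in\mathcal D$ and $\mathcal AJ+uJ'+f=0$ a.e. If $u=0$ and $f=\pi_i$ on $[\ell,\infty)$, then $J-R\pi_i$ is a multiple of $\phi$ there.*

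**Proof.** (a) Let $\alpha_t$ and $\beta_t$ be the difference quotients of $\mu$ and $\sigma$ between $Z_t$ and $\tilde Z_t$, set to zero when the two coincide. They are bounded. With $\mathcal E_t=\exp\{\int_0^t(\alpha-\beta^2/2)ds+\int_0^t\beta\,dW\}$, we have
$$Z_t-\tilde Z_t=\mathcal E_t\Big(x-\tilde x+\int_{[0,t]}\mathcal E_s^{-1}d(\zeta-\tilde\zeta)_s\Big)\ge0.$$
Since $\mathbb E\,\mathcal E_t^{-1}$ is bounded uniformly in $x$, the same formula shows that $X_t\to\infty$ in probability as $x\to\infty$. The statement about $R\pi_i$ follows by monotone convergence.

(b) We remove the drift $u$ as in Zvonkin (1974). Let $s'=\exp(-\int2u/\sigma^2)$. Both $s$ and its inverse have locally Lipschitz derivatives, so the equation is equivalent to
$$ds(Z_t)=(s'\mu)(Z_t)dt+(s'\sigma)(Z_t)dW_t+\Big[\int_0^1s'(Z_{t-}+v\Delta\xi_t)dv\Big]d\xi_t.$$
The coefficients are locally Lipschitz in $s(Z)$. After truncating them, Picard iteration is a contraction on successive stochastic intervals $[\tau_n,\tau_{n+1})$ over which $t+\xi_t$ increases by less than a small constant. The jump at $\tau_{n+1}$ is then added. This gives a unique solution up to the exit from any compact subset of $I$.

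By (a), $Z\ge X$, so $Z$ does not reach $a$. Until $X$ falls to any fixed level, the coefficients along $Z$ have linear growth, which excludes explosion.

(c) On a compact interval, solve the linear equation $\mathcal Av+uv'+f=0$ with the boundary values of $J$. Its coefficients are bounded and $r>0$, so there is a solution with Lipschitz derivative. Itô's formula and the strong Markov property identify it with $J$. The last assertion follows from the strong Markov property at $\tau_\ell$. ∎

**Lemma A.2.** *Let $Z$ be a controlled stock, $\xi$ a control, and $\pi$ the flow of a player or of the planner. Suppose that an adapted càdlàg process $Y$ satisfies $|Y_t|\le c+\sum_l|R\pi_l(X_t)|$ and*
$$dY_t=[rY_t-\pi(Z_t)]dt+d\xi_t-dL_t+dM_t,\tag{A.1}$$
*where $L$ is non-decreasing and $M$ is a continuous local martingale. Then*
$$\mathbb E\Big[\int_0^\infty e^{-rt}\pi(Z_t)dt-\int_{[0,\infty)}e^{-rt}d\xi_t\Big]=Y_{0-}-\mathbb E\int_{[0,\infty)}e^{-rt}dL_t.$$

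**Proof.** Take bounded stopping times $\tau_n\uparrow\infty$ that localize $\int e^{-rt}dM$. Then
$$\mathbb E\int_{[0,\tau_n]}e^{-rt}d\xi=\mathbb E\int_{[0,\tau_n]}e^{-rt}dL+\mathbb E\Big[e^{-r\tau_n}Y_{\tau_n}+\int_0^{\tau_n}e^{-rt}\pi(Z_t)dt\Big]-Y_{0-}.$$
By the strong Markov property and Assumption 2,
$$\mathbb E\,e^{-r\tau_n}|R\pi_l(X_{\tau_n})|\le\mathbb E\int_{\tau_n}^\infty e^{-rt}|\pi_l(X_t)|dt\to0.$$
Hence the term containing $Y_{\tau_n}$ vanishes in the limit. Dominated convergence applies to the profit because $\pi(X)\le\pi(Z)\le\sup\pi$. Monotone convergence applies to the other two integrals. ∎

**Proof of Lemma 1.** The function $f=R\pi_i+B_i(\ell)\phi$ is bounded on $[\ell,\infty)$ and satisfies $\mathcal Af+\pi_i=0$ and $f'(\ell)=0$. By Itô's formula, it is the expected discounted profit when the stock is reflected at $\ell$. The reflected stock exceeds $\ell$ at almost all times, so $rf(\ell)>\pi_i(\ell)$. This is (i).

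The differential equation now gives $f''(\ell)>0$. By (2), $f''(\ell)=B_i'(\ell)/C(\ell)$, so $B_i'>0$. For $x\ge\theta_i$,
$$V_i'(x)=\frac{B_i(x)-A_i}{C(x)}\ge\frac{C(\theta_i)}{C(x)}>0,$$
which proves (ii).

For (iii), let player $i$ use her optimal stand-alone control, computed from $W$ as though nobody else contributed. By Lemma A.1(a), other contributions can only raise the stock. Her payoff is thus at least $V_i(x)$. ∎

**Proof of Theorem 1.** *Step 1: the strategies are well defined.* Fix a history on $[0,t]$. The stock stays in a compact subset of $I$, on which $G\ge\delta>0$ and $g_1,g_2\le c$. Every turn after the first starts with zero credit for the active player. Since $0\le1-V_i'\le1$, equation (7) shows that such a turn of player $i$, completed over $[s,s']$, satisfies
$$\delta\le e^{rt}\,[\,c(s'-s)+\xi_{is'}-\xi_{is}\,].$$
There are therefore only finitely many turns before $t$.

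Now let each player either conform or use a fixed control. Lemma A.1(b) determines the outcome uniquely, one phase at a time. Suppose the phase changes accumulated at a finite time $\tau$. Since $Z\ge X$ and $U$ is bounded on every $[z,\infty)\subset I$, the conforming rates are pathwise bounded before $\tau$. The contributions thus extend to finite controls on $[0,\tau]$, and the stock they generate stays in a compact set. This contradicts the preceding paragraph.

*Step 2: credits never jump upward.* The rules preserve $D_i\ge0$ and $D_1+D_2\le G(Z)$. If $Z$ does not jump, any phase change occurs with equality in its stopping condition, so both credits are continuous.

If $Z$ jumps at $t$, then $G(Z_t)\le G(Z_{t-})$. During a turn of player $i$, the new credits of $i$ and $j$ are
$$\min\{D_{it-},G(Z_t)\}\qquad\text{and}\qquad(G(Z_t)-D_{it-})^+.$$
Neither exceeds its previous value. The same formulas hold with $i=1$ if the jump ends the waiting phase, and in that case $G(Z_t)-D_{1t-}\le D_{2t-}$. A jump that does not end the waiting phase leaves the credits unchanged.

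*Step 3: incentives.* Start from any history and reset the clock to zero. Let player $j$ conform, let player $i$ use any control $\xi_i$, and set $Y=V_i(Z)+D_i$. Since $V_i(Z)\le Y\le T(Z)-V_j(Z)$, Lemma A.1(a) gives
$$R\pi_i(X)\le Y\le\sup T-R\pi_j(X).$$
We show that $Y$ satisfies (A.1) with $\pi=\pi_i$ and $\xi=\xi_i$.

In the waiting phase and in player $i$'s turns, player $j$ contributes nothing. Itô's formula, together with (3), (6) and (7), gives respectively
$$dL^c=(1-V_i')\,d\xi_i^c\qquad\text{and}\qquad dL^c=(1-V_i')\mathbf 1_{\{U=0\}}\,d\xi_i^c.$$

In player $j$'s turns, $Y=(T-V_j)(Z)-D_j$ and $d\xi_j=U\,dt$. Apart from player $i$'s own contributions, the drift of $dY-(rY-\pi_i)dt$ is
$$\mathcal A(T-V_j)+U(T'-V_j')-g_j-(1-V_j')U+\pi_i=\mathcal AT+\pi_0+U(T'-1)=0.$$
Her own contributions enter with coefficient $T'-V_j'=V_i'+G'$, so
$$dL^c=(1-V_i'-G')\,d\xi_i^c.$$

All three expressions for $dL^c$ are non-negative. At a jump, Step 2 and $V_i'\le1$ give $\Delta L=\Delta\xi_i-\Delta Y\ge0$. Thus $L$ is non-decreasing, and it vanishes when player $i$ conforms. By Lemma A.2, conforming yields $Y_{0-}$ and no control yields more. At the start of the game, $Y_{0-}=V_i(x)+d_i$. ∎

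The next lemma supplies a plan with no assumption on the planner's problem. We state it for $N$ players so that it also serves Proposition 2.

**Lemma A.3.** *Let $N\ge2$ players satisfy Assumptions 1–3, with $\theta_1\ge\dots\ge\theta_N$. There is a plan $(U,T)$ for players 1 and 2 with the following property. If the stock is driven by the total rate $U(Z)$, then for every player $l$ the function $K_l(x)=\mathbb E^x\int_0^\infty e^{-rt}\pi_l(Z_t)dt$ satisfies $K_l'\le1$.*

**Proof.** By Lemma 1(ii), we can choose $\eta>0$ with $\eta<V_l'$ on $(a,\theta_1]$ for all $l$. Put $P=\sum_{l=1}^N(\bar\pi_l-\pi_l)$ and
$$U=\Big(2g_1+|\mu|+\frac{P+|\mu|}{\eta}\Big)\mathbf 1_{(a,\theta_1)}.$$
Then
$$0\le P+|\mu|\le\eta\,(\mu+U)\quad\text{on }(a,\theta_1).\tag{A.2}$$

Let $Z$ be driven by the rate $U$. Since $UV_1'=U$, Itô's formula along a localizing sequence gives
$$\mathbb E^x[e^{-r\tau_n}V_1(Z_{\tau_n})]-V_1(x)=\mathbb E^x\int_0^{\tau_n}e^{-rt}(U-g_1-\pi_1)(Z_t)dt.$$
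The functions $V_1$ and $\pi_1$ are bounded above, and $U-g_1\ge U/2$. The expected discounted cost is therefore finite. Consequently
$$T(x)=\mathbb E^x\int_0^\infty e^{-rt}(\pi_0-U)(Z_t)dt$$
is finite and at most $(\bar\pi_1+\bar\pi_2)/r$. By Lemma A.1(c), $T$ and $K_l$ belong to $\mathcal D$, and (4) holds.

Fix $x<y\le\theta_1$ and let $\tau$ be the time at which $Z$ hits $y$. Applying Itô's formula to $e^{-rt}(Z_t-y)$, which is non-positive up to $\tau$, and using monotone convergence, we get
$$\mathbb E^x\int_0^\tau e^{-rt}(\mu+U)(Z_t)dt\le y-x.$$
By (A.2), $rT(y)-\pi_0+U\le P+U\le(1+\eta)(\mu+U)$ on $(a,\theta_1)$. The strong Markov property therefore yields
$$T(y)-T(x)=\mathbb E^x\int_0^\tau e^{-rt}[rT(y)-\pi_0(Z_t)+U(Z_t)]dt\le(1+\eta)(y-x).$$
In the same way, $K_l(y)-K_l(x)\le\eta(y-x)$.

It follows that $G=T-V_1-V_2$ and $K_l-V_l$ have negative derivatives on $(a,\theta_1]$. On $[\theta_1,\infty)$ each is a multiple of $\phi$, by Lemma A.1(c). The multiples are positive because the derivatives at $\theta_1$ are negative. Hence (5) holds, and $K_l'<V_l'\le1$ on $I$. ∎

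**Proof of Theorem 2.** (i) Apply Theorem 1 to the plan of Lemma A.3 with $d_1=d_2=0$.

(ii) We first check that (9) is a plan. By Lemma 1(ii), $F_0=F_1+B_2$ strictly increases on $(a,\theta_1]$, so $\theta_0\ge\theta_1$. By (2),
$$V_1'+V_2'-1=\begin{cases}V_2'&\text{on }(a,\theta_1],\\(F_0-A_1-A_2)/C&\text{on }[\theta_1,\infty).\end{cases}$$
This is positive up to $\theta_1$. Since $F_0$ increases up to $\theta_0$, it is positive on all of $(a,\theta_0]$. In particular, $A_0>A_1+A_2$.

The function $G_0=V_0-V_1-V_2$ equals $(A_0-A_1-A_2)\phi$ on $[\theta_0,\infty)$. Below $\theta_0$, its derivative is $1-V_1'-V_2'<0$. So $G_0$ is positive and decreasing, and the same is true of $G=(1-\varepsilon)G_0$.

The function $U$ in (9) is non-negative and continuous. By (3),
$$\mathcal AT+\pi_0=-(1-\varepsilon)g_0-\varepsilon(g_1+g_2),$$
which vanishes on $[\theta_0,\infty)$. Below $\theta_0$ we have $T'-1=\varepsilon(V_1'+V_2'-1)$. Hence (4) holds, and $(U,T)$ is a plan.

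Given a point of (8), put $d_i=y_i-V_i(x)$. Then $d_1+d_2\le(1-\varepsilon)G_0(x)$ for small $\varepsilon$, and Theorem 1 provides the required equilibrium.

Conversely, let $(y_1,y_2)$ be the payoff of a regular equilibrium. Lemma 1(iii) gives $y_i\ge V_i(x)$. Applying Lemma A.2 to $Y=V_0(Z)$ and $\xi=\xi_1+\xi_2$, we obtain
$$V_0(x)-y_1-y_2=\mathbb E^x\int_0^\infty e^{-rt}\big[g_0(Z_t)+(1-V_0'(Z_t))(u_{1t}+u_{2t})\big]dt\ge0.$$
Suppose the right side is zero. Then the continuous process $Z$ never falls below $\theta_0$, and the rates vanish at almost every time at which $Z_t>\theta_0$. The stock spends zero time at $\theta_0$, so the rates vanish at almost all times and $Z=X$. But $X$ falls below $\theta_0$ with positive probability. This contradiction proves $y_1+y_2<V_0(x)$. ∎

**Proof of Theorem 3.** Suppose first that $\theta_1=\theta_2$ and $u_j=g_i$ a.e. for both $i$. The dynamics are well posed by Lemma A.1(b). Because $g_iV_i'=g_i$, the process $Y=V_i(Z)$ satisfies (A.1) under any control of player $i$, with
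$$dL^c=(1-V_i')d\xi_i^c\ge0,\qquad\Delta L=\Delta\xi_i-\Delta V_i(Z)\ge0.$$
The process $L$ vanishes when she uses the rate $g_j$, since $g_j=0$ above the common threshold. Lemma A.2 shows that the profile is an equilibrium with payoffs $V_i$.

Conversely, let $(u_1,u_2)$ be a regular MPE with payoffs $J_i$. By Lemma 1(iii), $V_i\le J_i\le\bar\pi_i/r$. By Lemma A.1(c), $J_i\in\mathcal D$ and
$$\mathcal AJ_i+\pi_i+u_jJ_i'=u_i(1-J_i')\quad\text{a.e.}\tag{A.3}$$

*Step 1: $J_i'\le1$, and $u_i(1-J_i')=0$ a.e.* Contributing a lump sum $z$ and then conforming yields $J_i(x+z)-z$. Hence $J_i'\le1$.

Next let player $i$ suspend her contributions until the exit time $\tau$ from a compact interval, and conform afterwards. By Itô's formula and (A.3), her gain is
$$\mathbb E^x\int_0^\tau e^{-rt}[u_i(1-J_i')](Z_t)dt.$$
This gain cannot be positive. The integrand is non-negative, and the diffusion has a strictly positive Green density inside the interval. The claim follows.

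*Step 2: if $u_j=0$ a.e. on an open interval $O$, then $u_i=0$ a.e. on $O$.* By (A.3) and Step 1, $\mathcal AJ_i+\pi_i=0$ on $O$, so $J_i\in C^2(O)$. Put $w=1-J_i'\ge0$ and $p(x)=r(J_i(x)-x)-q_i(x)$. Then
$$\tfrac12\sigma^2w'=-\mu w-p\quad\text{on }O.$$
Any zero of $w$ in $O$ is a minimum, so $w'=p=0$ there. Since $p$ strictly decreases on $(a,x_i^*]$, at most one zero lies in that region.

Suppose $y\ge x_i^*$ is a zero. For $x>y$,
$$p(x)=q_i(y)-q_i(x)-r\int_y^xw>-r\int_y^xw.$$
Hence $w'(x)<c\,[w(x)+\int_y^xw]$ on a right neighborhood of $y$. Gronwall's inequality forces $w=0$ there, which contradicts the strict inequality. Thus $w$ has at most one zero in $O$, and Step 1 gives $u_i=0$ a.e. on $O$.

*Step 3: $J_i=V_i$.* On the open set $\{J_i'<1\}$, Step 1 gives $u_i=0$ a.e. Step 2, with the players interchanged, then gives $u_j=0$ a.e. on the same set. Therefore
$$\mathcal AJ_i+\pi_i=-u_j\quad\text{a.e. on }I.\tag{A.4}$$
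Let $h=J_i-V_i\ge0$. By Lemma A.1(a), $h(x)\to0$ as $x\to\infty$. Wherever $h'<0$ we have $J_i'<1$, so nobody contributes and $\mathcal Ah=g_i\ge0$.

We claim that $h'<0$ wherever $h>0$. Suppose instead that $h(x)>0$ and $h'(x)\ge0$. There is $z>x$ with $h'(z)<0$. Let $y$ be the last point of $[x,z]$ at which $h'\ge0$. Then $h'(y)=0$ and $h'<0$ on $(y,z]$, so $h(y)>h(z)\ge0$. But then $\frac12\sigma^2(y)h''(y+)\ge rh(y)>0$, which contradicts $h'<0$ on $(y,z]$.

If $\{h>0\}$ is non-empty, it is therefore an interval $(a,b)$, with $b\le\infty$, on which nobody contributes. For $x<b$, the payoff $J_i(x)$ results from waiting until $X$ hits $b$ and then receiving $J_i(b)=V_i(b)$, or from waiting forever if $b=\infty$. A single decision maker can obtain this payoff, so $J_i(x)\le V_i(x)$. This contradiction shows that $h=0$.

By (3) and (A.4), $u_j=g_i$ a.e. This rate is positive on $(a,\theta_i)$, so Step 1 applied to player $j$ gives $V_j'=1$ there. Hence $\theta_i\le\theta_j$. Interchanging the players gives equality. ∎

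**Proof of Proposition 1.** For $0\le\varepsilon\le1$, put $A^\varepsilon=B_1(\theta_2)-\varepsilon C(\theta_2)$ and let $H_\varepsilon=R\pi_1+A^\varepsilon\phi$ on $[\theta_2,\infty)$. By (2), $H_\varepsilon'(\theta_2)=\varepsilon$. Extend $H_\varepsilon$ below $\theta_2$ with constant slope $\varepsilon$. Then $H_\varepsilon\in\mathcal D$ and $H_\varepsilon=(1-\varepsilon)H_0+\varepsilon H_1\le H_0$.

For $\varepsilon>0$, set
$$T=H_\varepsilon+V_2,\qquad U=\frac{g_2+rH_\varepsilon-\pi_1-\varepsilon\mu}{\varepsilon}\,\mathbf 1_{(a,\theta_2)}.$$
The function $T$ is bounded above, and substitution verifies (4).

We next check that $U\ge0$. On $(a,\theta_2)$, Lemma 1(i) and the monotonicity of $\pi_1$ give $rH_0-\pi_1\ge\delta$ for some $\delta>0$. On the same interval, $H_1=V_1-c$ for a constant $c$, and $g_1=rV_1-\pi_1-\mu$. Hence
$$rH_\varepsilon-\pi_1-\varepsilon\mu=(1-\varepsilon)(rH_0-\pi_1)+\varepsilon(g_1-rc)\ge(1-\varepsilon)\delta-\varepsilon rc,$$
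which is positive for small $\varepsilon$.

By (10), we also have $A^\varepsilon>A_1=\max F_1$ for small $\varepsilon$. The surplus $G=H_\varepsilon-V_1$ equals $(A^\varepsilon-A_1)\phi$ on $[\theta_1,\infty)$. Its derivative is $(F_1-A^\varepsilon)/C<0$ on $[\theta_2,\theta_1]$ and $\varepsilon-1<0$ below $\theta_2$. Thus (5) holds, and $H_0\ge H_\varepsilon>V_1$.

So $(U,T)$ is a plan for all small $\varepsilon$, and the contribution term in (7) vanishes identically. Since $T(x)\to H_0(x)+V_2(x)$ as $\varepsilon\downarrow0$, Theorem 1 gives every stated payoff. ∎

**Proof of Proposition 2.** Take the plan of Lemma A.3. Players 1 and 2 use the turn-taking strategies with $(d_1,d_2)=(0,G(x))$, so the waiting phase ends immediately. The other players never contribute. The proof of Theorem 1 shows that the dynamics are well posed and that players 1 and 2 have no profitable deviation after any history.

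Now let a player $l\ge3$ use any control. The combined rate of her opponents is $U(Z_t)$, whoever has the turn. By Lemma A.1(c), $\mathcal AK_l+UK_l'+\pi_l=0$ a.e. Hence $Y=K_l(Z)$ satisfies (A.1) with
$$dL^c=(1-K_l')d\xi_l^c\ge0,\qquad\Delta L=\Delta\xi_l-\Delta K_l(Z)\ge0.$$
Also $R\pi_l(X)\le Y\le\bar\pi_l/r$. By Lemma A.2, contributing nothing is optimal for her. ∎
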